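\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Jj}{\mathcal{J}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ss}{\mathcal{S}}

\title{A Constant-Factor Robust Approximation for Steiner Forest\\ in the Interval Uncertainty Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the interval uncertainty model, a solution is $(\alpha,\beta)$-robust if, in every scenario, it costs at most $\alpha$ times the optimum plus $\beta$ times the minimal regret. Ganesh, Maggs and Panigrahi obtained constant $\alpha$ and $\beta$ for Steiner Tree, and Klasing, M\"omke and Naquin extended their method to a class of local search algorithms. Neither result covers Steiner Forest. We give the first constant-factor robust approximation for Steiner Forest, for arbitrary nonnegative intervals. It comes from a new oblivious local search whose local optima are constant-factor difference approximations. The same algorithm solves Steiner Forest exactly, in polynomial time, on instances whose Bilu--Linial stability exceeds an absolute constant. We also show that the result cannot be extended to Prize-Collecting Steiner Forest, which has a $2$-approximation but no constant-factor robust approximation unless $\mathrm{NP}=\mathrm{RP}$. This answers a question of Klasing, M\"omke and Naquin.
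\end{abstract}

\section{Introduction}

A network usually has to be planned before its price is known. Suppose that an operator must lay cable so that certain pairs of sites can communicate, and that for each possible trench $e$ it only knows a range $[\ell_e,u_e]$ for the cost of digging. With exact costs, this is the \emph{Steiner Forest} problem: given an undirected graph $G=(V,E)$ on $n$ vertices and a list of pairs of vertices, find a lightest edge set that connects every pair. With ranges, one edge set has to be good in every \emph{scenario} $w\in[\ell,u]$.

Let $\opt_w$ be the optimal value in scenario $w$. The \emph{regret} of a solution $S$ is the largest value of $w(S)-\opt_w$ over all scenarios, and $\MR$ is the smallest regret of any solution. Following Ganesh, Maggs and Panigrahi \cite{GMP}, we call $S$ an \emph{$(\alpha,\beta)$-robust approximation} if
\[
w(S)\le \alpha\cdot\opt_w+\beta\cdot\MR\qquad\text{for all } w\in[\ell,u].
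\]

Constant-factor robust approximations are known for TSP and Steiner Tree \cite{GMP}, and for Weighted $k$-Set Cover with fixed $k$ \cite{KMN}. The last two rely on a local search that compares $S\setminus T$ with $T\setminus S$, where an ordinary approximation compares the whole solutions $S$ and $T$. Klasing, M\"omke and Naquin \cite{KMN} give conditions under which a local search can be used in this way. The one they consider most restrictive is that its potential be a sum over elements, comparable to the weight.

Steiner Forest is the natural test of this restriction. It has a constant-factor local search, due to Gro\ss{} et al.\ \cite{Gross}. However, its potential includes, for each tree of the solution, the largest distance between a pair connected by that tree, and this is not a sum over edges. Without this term, the same moves have locality gap $\Omega(\log n)$ \cite[\S A.2]{Gross}.

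\medskip\noindent
\textbf{Our contributions.} (1) Our main result is the following.

\begin{thm}\label{thm:main}
There are absolute constants $\alpha,\beta$ such that Steiner Forest admits a deterministic polynomial-time $(\alpha,\beta)$-robust approximation algorithm, for arbitrary bounds $0\le\ell\le u$.
\end{thm}

(2) The algorithm repeats a new improvement step, which measures progress by the weight itself. Throughout the paper, $\Gamma=10^{11}$ and $p=2\cdot10^6n^3$, and \emph{minimal} means inclusion-minimal.

\begin{thm}\label{thm:improve}
There is a deterministic polynomial-time algorithm \textsc{Improve} that, given a Steiner Forest instance with weights $c\ge0$ and a minimal solution $S$, returns a minimal solution $S'$ such that $c(S')\le c(S)$ and, for every solution $T$,
\[
c(S\setminus T)\le\Gamma\, c(T\setminus S)+p\,\bigl(c(S)-c(S')\bigr).
\]
\end{thm}

\begin{cor}\label{cor:stable}
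Steiner Forest can be solved exactly in polynomial time on $2\Gamma$-stable instances.
\end{cor}

The constants are far too large for practical use: our proof gives $\alpha=\beta=7\Gamma^2$. We have chosen them to keep the arguments short.

(3) The authors of \cite{KMN} ask whether a problem can have an approximation algorithm but no robust one. This already happens when a pair may be left unconnected for a penalty, although that problem has a $2$-approximation \cite{PCSF}.

\begin{thm}\label{thm:hard}
Unless $\mathrm{NP}=\mathrm{RP}$, there are no constants $\alpha,\beta$ for which Prize-Collecting Steiner Forest admits a polynomial-time $(\alpha,\beta)$-robust approximation. This holds even on series-parallel graphs in which only the penalties are uncertain.
\end{thm}

These results are related. Improving a forest is itself a prize-collecting task, in which we buy new edges and collect the weight of the old edges that become unnecessary. The difference is that an old edge that we do not collect remains available, for free, to carry other connections. We use this to show that whenever a very profitable exchange exists, there is one whose prizes all lie at a single scale. Such an exchange may still change a large part of the forest. We find one by a peeling procedure similar to the computation of the $3$-core of a graph.

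\medskip\noindent
\textbf{Structure of the paper.} Section~\ref{sec:def} fixes the notation. Section~\ref{sec:robust} derives Theorem~\ref{thm:main} and Corollary~\ref{cor:stable} from Theorem~\ref{thm:improve}. Section~\ref{sec:improve} describes and analyzes \textsc{Improve}, with the proof of one lemma given in Appendix~\ref{app}. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}.

\paragraph*{Related Work}
Kasperski and Zieli\'nski \cite{KZ} showed that an exact optimum for the midpoint scenario has regret at most $2\MR$. The argument of Section~\ref{sec:robust} is a skewed version of theirs. The Steiner Tree algorithm of \cite{GMP}, which is $(2755,64)$-robust, and its generalization in \cite{KMN} instead solve a linear program through an approximate separation oracle. Steiner Forest has also been studied with uncertain demands \cite{GNR}, a different model that does not involve regret.

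With exact weights, Steiner Forest has a primal-dual $2$-approximation \cite{AKR,GW}, and ratios below $2$ were obtained recently \cite{Ahmadi,GT}. The work closest to our algorithm is \cite{Gross}. Our classes and single-segment swaps correspond to their compatible edges and path/set swaps, and Lemma~\ref{lem:sparse} plays the role of their bound on the number of classes. Counting edges between the points of a net is a familiar device in the analysis of online Steiner Forest \cite{AAB}.

Difference approximations are also known as \emph{certified} solutions. Makarychev and Makarychev \cite{MM} compute them by iterated improvement and use them to solve instances that are stable in the sense of Bilu and Linial \cite{BL}. Stable Steiner Tree instances are studied in \cite{FMPR}. We know of no earlier constant-factor difference approximation, or constant stability threshold, for Steiner Forest.

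The recursive graph in Section~\ref{sec:hard} is modeled on the diamond graphs of \cite{IW}. Recursive compositions of gap instances were used for other network design problems in \cite{HK,CGNS}.

\section{Robust network design problems}\label{sec:def}

Both of our problems are linear selection problems in the sense of \cite{KMN}. A solution is a subset $S$ of a ground set, feasibility does not depend on the weights, and $w(S)=\sum_{e\in S}w_e$. Input numbers are nonnegative rationals, which we may scale to integers. The difference $w(S)-w(T)$ is largest when $w=u$ on $S$ and $w=\ell$ elsewhere, so the regret of $S$ equals
\begin{equation}\label{eq:regret}
\max_{T}\ \bigl[u(S\setminus T)-\ell(T\setminus S)\bigr].
\end{equation}

\begin{defn}[Difference approximation and stability]
A solution $S$ is a \emph{$\gamma$-difference approximation} for weights $c$ if $c(S\setminus T)\le\gamma\,c(T\setminus S)$ for every solution $T$. An instance is \emph{$\gamma$-stable} if some solution $T$ is the unique optimum whenever each weight is multiplied by its own factor in $[1,\gamma]$.
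\end{defn}

Theorem~\ref{thm:improve} implies that a solution whose weight \textsc{Improve} cannot decrease is a $\Gamma$-difference approximation. In a $\gamma$-stable instance, multiplying the weights of $T$ by $\gamma$ shows that $c(S\setminus T)\ge\gamma\,c(T\setminus S)$ for every solution $S$.

A path may consist of a single vertex, and a loop adds $2$ to the degree of its vertex. We write $\triangle$ for symmetric difference and take cycle spaces over $\mathbb F_2$.

\section{An improvement step gives a robust approximation}\label{sec:robust}

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming Theorem~\ref{thm:improve}]
Let $\ell,u$ be integral and set $c=u+2\Gamma\ell$. The algorithm starts from any minimal solution and applies \textsc{Improve} $\lceil2p\ln(c(E)+1)\rceil$ times. This takes polynomial time.

Let $M$ be a solution of regret $\MR$, and let $R=\MR+2\Gamma\ell(M)$. By \eqref{eq:regret}, every solution $S$ satisfies $u(M\setminus S)\le\MR+\ell(S\setminus M)$, and hence
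\begin{equation}\label{eq:M}
c(M\setminus S)\le R+\frac{c(S\setminus M)}{2\Gamma}.
\end{equation}
Consider an iteration from $S$ to $S'$. Theorem~\ref{thm:improve} with $T=M$, together with \eqref{eq:M}, gives
\[
c(S)-c(M)\le c(S\setminus M)\le2\Gamma R+2p\,\bigl(c(S)-c(S')\bigr).
\]
Thus the integer $\Phi(S)=c(S)-c(M)-2\Gamma R$ satisfies $\Phi(S')\le(1-\frac1{2p})\Phi(S)$. It starts at $c(E)$ or less, so the final solution $S$ has $\Phi(S)<1$, that is, $\Phi(S)\le0$. This means that $c(S\setminus M)\le c(M\setminus S)+2\Gamma R$, and \eqref{eq:M} yields $c(S\setminus M)\le3\Gamma R$.

Every scenario $w$ satisfies $w\le c$ and $\ell(M)\le w(M)\le\opt_w+\MR$. Therefore
\[
w(S)\le w(M)+3\Gamma R\le(1+6\Gamma^2)\,w(M)+3\Gamma\,\MR\le7\Gamma^2(\opt_w+\MR).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
Run the same loop on the given integral weights $c$, and let $T$ be the optimum. Stability gives $\Gamma c(T\setminus S)\le c(S\setminus T)/2$. By Theorem~\ref{thm:improve}, $c(S)-c(T)\le c(S\setminus T)\le2p(c(S)-c(S'))$. The integer $c(S)-c(T)$ therefore shrinks by a factor $1-\frac1{2p}$ in each iteration, and ends at $0$.
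\end{proof}

\section{The improvement step for Steiner Forest}\label{sec:improve}

In this section and in Appendix~\ref{app}, we fix the weights $c$ and a minimal solution $S$. Thus $S$ is a forest, and each of its edges lies on the $S$-path of some pair. The \emph{length} of an edge set or subgraph $X$ is $\len(X)=c(X\setminus S)$, so the edges of $S$ are free. We write $d$ for the shortest-path distance in $G$ under these lengths.

\subsection{Prerequisites}

\subsubsection{Segments and Swaps}

Two edges of $S$ are in the same \emph{class} if they lie on the $S$-paths of exactly the same pairs. Each class is contained in a path of $S$.

\begin{defn}[Segment, swap]
A \emph{segment} is a path $J$ in $S$, with at least one edge, whose first and last edges belong to the same class $K$. Its \emph{core} is $E(J)\cap K$, and its \emph{value} $\val(J)$ is the $c$-weight of its core. A \emph{bypass} of $J$ is a path in $G$ that joins the ends of $J$ and uses no edge of $J$.

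A \emph{swap} $(\Jj,A)$ consists of a family $\Jj$ of edge-disjoint segments and a set $A\subseteq E\setminus S$ such that the two ends of each member of $\Jj$ are connected in $(S\cup A)\setminus\bigcup_{J\in\Jj}E(J)$. Its \emph{gain} is $\sum_{J\in\Jj}\val(J)-c(A)$.
\end{defn}

There are at most $n^2$ segments. All vertices of a segment are at distance $0$ from each other, so $d$ extends to segments and still obeys the triangle inequality. Segments at positive distance are vertex-disjoint.

\begin{lem}\label{lem:swap}
If $(\Jj,A)$ is a swap, then adding $A$ to $S$ and deleting the cores of the segments in $\Jj$ gives a solution. Its weight is $c(S)$ minus the gain.
\end{lem}
\begin{proof}
If the $S$-path of a pair uses a core edge of $J\in\Jj$, then it uses the first and last edges of $J$, so it contains $J$. Replace each such subpath $J$ by the connection that the swap provides. The resulting walk uses no deleted edge.
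\end{proof}

\subsubsection{Self-Supporting Families}

For a \emph{scale} $t>0$, we let $\rho=t/(4\cdot10^6)$, and we let $\Ss_t$ be the set of segments of value at least $t$. We say that $t$ is \emph{bypass-free} if no member of $\Ss_t$ has a bypass of length at most $10\rho$.

\begin{defn}[Support]
Let $a$ be an end of a segment $J$. Two segments $J_1,J_2$ \emph{support} $(J,a)$ if $J,J_1,J_2$ are pairwise edge-disjoint and, for $i=1,2$, there is a path of length at most $\rho$ from $a$ to an end of $J_i$ that uses no edge of these three segments. We call these two paths \emph{links}. A family $\Ww\subseteq\Ss_t$ is \emph{self-supporting} if each end of each of its members is supported by two of its members.
\end{defn}

Support can be tested by shortest-path computations. We obtain the largest self-supporting family by starting from $\Ss_t$ and repeatedly discarding a segment that has an end with no support among the remaining segments. Indeed, no member of a self-supporting family is ever discarded.

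\subsection{The algorithm}

\begin{quote}
\textbf{Algorithm} \textsc{Improve}$(S,c)$.
\begin{enumerate}
\item Record the empty swap.
\item For each $t>0$ that is the value of some segment:
\begin{enumerate}
\item If some $J\in\Ss_t$ has a bypass $P$ of length at most $10\rho$, record $(\{J\},E(P)\setminus S)$.
\item Otherwise, compute the largest self-supporting family $\Ww\subseteq\Ss_t$. If it is nonempty, record the swap given by Lemma~\ref{lem:harvest}.
\end{enumerate}
\item Apply the recorded swap of largest gain, and return a minimal solution contained in the result.
\end{enumerate}
\end{quote}

\subsection{Analysis of the algorithm}

The analysis rests on three lemmas. The first produces a cheap swap at one scale, the second turns it into a self-supporting family, and the third turns any such family into a swap that we can compute.

\begin{lem}[One scale suffices]\label{lem:scale}
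Let $T$ be a solution such that $\delta=c(S\setminus T)-\Gamma c(T\setminus S)>0$. Then there is a swap $(\Jj,A)$ with $\Jj\ne\varnothing$ for which $t=\min_{J\in\Jj}\val(J)$ satisfies
\[
t\ge\frac{\delta}{18n^3}\qquad\text{and}\qquad c(A)\le\frac{2592}{\Gamma}\,t\,|\Jj|.
\]
\end{lem}

\begin{lem}[Cheap swaps give support]\label{lem:core}
Let $t$ be bypass-free, and let $(\Jj,A)$ be a swap with $\Jj\subseteq\Ss_t$ and $c(A)<\rho|\Jj|/8$. Then $\Jj$ contains a nonempty self-supporting family.
\end{lem}

\begin{lem}[Support gives a profitable swap]\label{lem:harvest}
Let $t$ be bypass-free. Given a nonempty self-supporting family $\Ww\subseteq\Ss_t$, one can compute in polynomial time a swap of gain at least $10^{-5}t$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:improve}]
The algorithm runs in polynomial time. By Lemma~\ref{lem:swap}, it returns a minimal solution $S'$ with $c(S')\le c(S)$. Fix $T$ and define $\delta$ as in Lemma~\ref{lem:scale}. If $\delta\le0$, we are done. Otherwise, take $(\Jj,A)$ and $t$ from that lemma, and note that the algorithm tries this $t$.

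If $t$ is not bypass-free, Step~2(a) records a swap of gain at least $t-10\rho$. If it is, then Lemma~\ref{lem:core} applies, because $2592t/\Gamma<\rho/8$. Thus $\Ww\neq\varnothing$, and Step~2(b) records a swap of gain at least $10^{-5}t$. In both cases,
\[
c(S)-c(S')\ge10^{-5}t\ge\delta/p.\qedhere
\]
\end{proof}

Lemma~\ref{lem:scale} is proved in Appendix~\ref{app}. We now prove the other two.

\begin{proof}[Proof of Lemma~\ref{lem:core}]
In this proof, distances are measured in the graph $H=(V,(S\cup A)\setminus\bigcup_{J\in\Jj}E(J))$, whose total length is $c(A)$. Among the ends of the segments in $\Jj$, choose a maximal set $X$ with pairwise distances greater than $\rho/2$.

Each $x\in X$ is connected in $H$ to the other end of its segment, which is at distance more than $10\rho$. View edges as intervals. The open ball of radius $\rho/4$ around $x$ then contains length at least $\rho/4$, and these balls are disjoint. Hence $|X|\le4c(A)/\rho<|\Jj|/2$.

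Assign each end to a point of $X$ within distance $\rho/2$. This turns $\Jj$ into the edge set of a multigraph on $X$. It has no loops, since a loop would give a bypass of length at most $\rho$. Repeatedly delete a vertex of degree at most $2$. At most $2|X|<|\Jj|$ edges disappear, so a nonempty subgraph of minimum degree at least $3$ remains.

Let $a$ be an end of a remaining segment. Two other remaining segments have an end assigned to the same point as $a$. These ends are joined to $a$ by paths of $H$ of length at most $\rho$, and such paths use no edge of any member of $\Jj$. The remaining segments are therefore self-supporting.
\end{proof}

For the rest of the section, $t$ is bypass-free and $\Ww\subseteq\Ss_t$ is nonempty and self-supporting. We cannot use $\Ww$ directly, because its members may overlap and a link may run through arbitrarily many of them. We will instead use a well-separated subfamily. The next two lemmas show that this subfamily still branches at every end.

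\begin{lem}\label{lem:ray}
For every $J\in\Ww$ and each end $b$ of $J$, there are a segment $X\in\Ww$ with $d(J,X)>\rho$ and a path of length at most $3\rho$ from $b$ to $X$ that uses no edge of $J$.
\end{lem}
\begin{proof}
Let $J_0=J$ and $b_0=b$, and let $a_0$ be the other end of $J$. Given $(J_i,b_i)$, let $J_{i+1}\in\Ww$ be one of the two segments that support it. Let $L_i$ be the link from $b_i$ to an end $a_{i+1}$ of $J_{i+1}$, and let $b_{i+1}$ be the other end of $J_{i+1}$.

\emph{Claim. If $d(J_0,J_i)\le2\rho$ for all $i\le k$, then for every $i\le k$ there is a path $Y_i$ from $b_i$ to $b_k$ that uses no edge of $J_i$ and has length at most $d(J_i,J_k)+\rho\le5\rho$.}

We use downward induction on $i$, starting with the trivial path $Y_k$. For $i<k$, let $P$ be a shortest path from $J_i$ to $b_k$ that has only its first vertex on $J_i$. Its length is $d(J_i,J_k)\le4\rho$. If $P$ used no edge of $J_{i+1}$, then $L_i\cup J_i\cup P\cup Y_{i+1}$ would contain a bypass of $J_{i+1}$ of length at most $\rho+4\rho+5\rho$, which is impossible. So $P$ meets $J_{i+1}$, and $L_i\cup J_{i+1}\cup P$ is connected. This subgraph contains $b_i$ and $b_k$, has no edge of $J_i$, and has length at most $d(J_i,J_k)+\rho$. The claim follows.

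Suppose that $d(J_0,J_i)\le\rho$ for all $i$. Since $\Ww$ is finite, $(J_{k+1},a_{k+1})=(J_i,a_i)$ for some $i\le k$. Then $Y_i\cup L_k$ contains a bypass of $J_i$ of length at most $6\rho$, a contradiction. So there is a first $k$ with $d(J_0,J_k)>\rho$. It satisfies $d(J_0,J_k)\le2\rho$, and we take $X=J_k$ and the path $Y_0$.
\end{proof}

Let $\Dd$ be a maximal subfamily of $\Ww$ with pairwise distances greater than $\rho$.

\begin{lem}\label{lem:fork}
For every $J\in\Dd$ and each end $a$ of $J$, there are distinct $F_1,F_2\in\Dd\setminus\{J\}$ and paths $P_1,P_2$ of length at most $5\rho$ such that $P_i$ goes from $a$ to $F_i$, uses no edge of $J$, and contains no vertex of $F_{3-i}$.
\end{lem}
\begin{proof}
Let $J_1,J_2\in\Ww$ support $(J,a)$, with links $L_1,L_2$. Let $a_i$ be the end of $J_i$ at which $L_i$ stops, and let $b_i$ be its other end. Apply Lemma~\ref{lem:ray} to $(J_i,b_i)$ to get a segment $X_i$ and a path to it. By maximality, some $F_i\in\Dd$ has $d(X_i,F_i)\le\rho$.

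Let $Y_i$ be the union of three parts: the path from $b_i$ to $X_i$, a shortest path from its last vertex to $F_i$, and $F_i$ itself. The last two parts stay within distance $\rho$ of $X_i$, so they do not meet $J_i$. Hence $Y_i$ is connected, contains $b_i$, has length at most $4\rho$, and has no edge of $J_i$.

The subgraph $B=J\cup L_1\cup L_2$ is connected, contains $a_1$ and $a_2$, has length at most $2\rho$, and has no edge of $J_1$ or $J_2$. We make two observations.
\begin{enumerate}
\item $Y_2$ is vertex-disjoint from $B\cup J_1$. Otherwise their union would contain a bypass of $J_2$ of length at most $6\rho$.
\item $Y_1$ is vertex-disjoint from $B\cup J_2\cup Y_2$. Indeed, the latter subgraph is connected and, by the first observation, has no edge of $J_1$. If it met $Y_1$, we would get a bypass of $J_1$ of length at most $10\rho$.
\end{enumerate}
It follows that $J,F_1,F_2$ are distinct, and that the connected subgraph $L_i\cup J_i\cup Y_i$ has no edge of $J$ and no vertex of $F_{3-i}$. Its length is at most $5\rho$, so we can choose $P_i$ inside it.
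\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:harvest}]
We buy the paths of Lemma~\ref{lem:fork}, and show that they make a constant fraction of $t|\Dd|$ removable. They can be found by trying all $F_1,F_2$ and computing shortest paths.

\emph{The paths.} There are $4|\Dd|$ of them. Stop each $P_i$ at its first vertex on $F_i$. Then follow it from $a$, and whenever it first meets a segment $F\in\Dd\setminus\{J,F_i\}$, reroute it along $F$ to its last vertex on $F$. The members of $\Dd$ are vertex-disjoint and have length $0$, so the properties in Lemma~\ref{lem:fork} are preserved, and $P_i$ now meets each such $F$ in a subpath. Going from one member of $\Dd$ to another takes length more than $\rho$, so there are at most three such segments $F$. Let $A$ be the set of edges outside $S$ on all these paths. Then $c(A)\le20\rho|\Dd|$.

\emph{The marks.} For each path, call \emph{cut points} its last vertex and the ends of the at most three subpaths just described. There are at most $28|\Dd|$ cut points in total. Split each $J\in\Dd$ at its cut points, and take the piece that contains the most core weight. Trim this piece so that it begins and ends with a core edge. The result is a segment $m(J)$, the \emph{mark} of $J$. If $J$ has $k$ cut points, then $\val(m(J))\ge t/(k+1)$. Each of our paths either traverses a mark entirely or uses none of its edges, and no path ends in the interior of a mark.

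\emph{The quotient graph.} Let $H$ be the graph $(V,S\cup A)$ with the edges of all marks deleted. Define a multigraph $Q$ as follows. Its vertices are the components of $H$ that contain an end of a mark. It has one edge for each mark, joining the components of its two ends. Thus $Q$ has $|\Dd|$ edges.

We claim that every vertex $v$ of $Q$ has degree at least $2$ and is within three edges of a vertex of degree at least $3$. The component $v$ contains an end of some mark $m(J)$, and hence the end $a$ of $J$ on the same side. The paths $P_1,P_2$ of $(J,a)$ become walks in $Q$ that start at $v$ and have at most three edges each. The walk of $P_i$ stops at an end of $m(F_i)$. Let $U$ be the union of the two walks, and suppose that it has $k$ vertices. The three distinct edges $m(J),m(F_1),m(F_2)$ are not in $U$, and each has an end in $U$. Since $U$ is connected, the $Q$-degrees of its vertices add up to at least $2(k-1)+3>2k$. So one of them has degree at least $3$. If $k=1$, this vertex is $v$. Otherwise $v$ is incident with both $m(J)$ and an edge of $U$. This proves the claim.

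Let $\sigma$ be the sum of the degrees that are at least $3$. A vertex of degree $2$ is determined by a half-edge at a nearest vertex of higher degree and by its distance from that vertex. So there are at most $3\sigma$ vertices of degree $2$, and $|\Dd|\le\sigma/2+3\sigma\le4\sigma$. The number of edges outside a spanning forest of $Q$ is therefore at least
\[
|E(Q)|-|V(Q)|=\frac12\sum_{v}(\deg v-2)\ge\frac\sigma6\ge\frac{|\Dd|}{24}.
\]

\emph{The swap.} Let $\Jj$ be the set of marks outside a spanning forest of $Q$. The ends of each of them are connected through $H$ and the marks of the forest, so $(\Jj,A)$ is a swap. At most $|\Dd|/48$ members of $\Dd$ have $28\cdot48=1344$ cut points or more. Hence at least $|\Dd|/48$ marks in $\Jj$ have value at least $t/1344$, and the gain is at least
\[
|\Dd|\left(\frac{t}{48\cdot1344}-20\rho\right)\ge10^{-5}\,t.\qedhere
\]
\end{proof}

\section{Hardness of Prize-Collecting Steiner Forest}\label{sec:hard}

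In Prize-Collecting Steiner Forest, the ground set consists of the edges and the pairs, and the weight of a pair is its penalty. A solution $(F,U)$ consists of an edge set $F$ and a set $U$ of pairs that includes every pair not connected by $F$.

We use two known results. First, a polynomial-time algorithm that distinguishes unsatisfiable Boolean circuits from circuits with exactly one satisfying input implies $\mathrm{NP}=\mathrm{RP}$ \cite{VV}. Second, we use the PCP theorem with parallel repetition, including the efficient encoding of witnesses given by their completeness proofs.

\begin{thm}[\cite{AS,ALMSS,Raz}]\label{thm:pcp}
For every $s>0$, there are a finite alphabet $\Sigma$ and two polynomial-time maps with the following properties. The first maps a circuit $C$ to a nonempty list $\Psi_C$ of constraints, each on two distinct variables with values in $\Sigma$. The second maps $C$ and an input $z$ to an assignment $\sigma_{C,z}$. If $C(z)=1$, then $\sigma_{C,z}$ satisfies all of $\Psi_C$. If $C$ is unsatisfiable, then no assignment satisfies more than a fraction $s$ of $\Psi_C$.
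\end{thm}

Fix $\alpha,\beta$ and a rational $s$ with $0<s<1/(2\alpha+2\beta)$. Set $q=|\Sigma|$, $L=\lceil4q/s\rceil$ and $\tau=1/(4q+Ls)$. Then
\begin{equation}\label{eq:tau}
1-L\tau s=4q\tau\qquad\text{and}\qquad L\tau\ge\frac1{2s}>\alpha+\beta.
\end{equation}
For a variable $v$ of $\Psi_C$ and $a\in\Sigma$, let $C[v,a]$ be a circuit that accepts $z$ exactly when $C(z)=1$ and $\sigma_{C,z}(v)=a$. It can be built in polynomial time. Recursing on $C[v,a]$ rather than on $C$ is what will keep the minimal regret small.

\paragraph*{The construction.}
We define series-parallel graphs $G_j(C)$ with two poles, with \emph{costs} on the edges and \emph{prizes} on the pairs. The graph $G_0(C)$ is a single edge of cost $1$, with no pairs. For $j\ge1$, suppose that $\Psi_C$ has $m$ constraints, of which $2m\mu_v>0$ involve the variable $v$. Thus $\sum_v\mu_v=1$.
\begin{itemize}
\item For each $v$ and $a$, join in series two copies of $G_{j-1}(C[v,a])$, with costs and prizes multiplied by $\mu_v/2$. Call their common pole $x_{v,a}$.
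\item Compose these graphs in parallel over $a$, and then in series over $v$.
\item For each constraint on variables $v,v'$ and each $(a,a')$ that satisfies it, add a \emph{top} pair $\{x_{v,a},x_{v',a'}\}$ of prize $\tau/m$.
\end{itemize}
Since $L$ is a constant, $G_L(C)$ can be built in polynomial time.

For an edge set $F$ of $G_j(C)$, let $c(F)$ be its cost. Let $\chi(F)$ be $1$ if $F$ connects the poles and $0$ otherwise. Let $P(F)$ be the total prize of the pairs that $F$ connects once the two poles are identified. A pair that belongs to a copy and is counted in $P(F)$ is also counted for the restriction of $F$ to that copy.

We say that $F$ \emph{crosses} a copy if its restriction connects the poles of that copy, and that it \emph{reaches} $x_{v,a}$ if it crosses one of the two copies at $x_{v,a}$. A top pair is counted only if both of its vertices are reached. The top pairs at $x_{v,a}$ have total prize at most $2q\tau\mu_v$.

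\begin{lem}\label{lem:no}
If $C$ is unsatisfiable and $j\le L$, then every edge set $F$ of $G_j(C)$ satisfies $P(F)\le c(F)-(1-j\tau s)\chi(F)$.
\end{lem}
\begin{proof}
The case $j=0$ is immediate. For $j\ge1$, write $\chi=\chi(F)$, and let $X$ be the sum of the factors $\mu_v/2$ over all crossed copies. If $k_v$ of the vertices $x_{v,a}$ are reached, then $X\ge\sum_v\mu_v(k_v+\chi)/2\geq\chi$.

If $\chi=0$, the top pairs contribute at most $2q\tau\sum_v\mu_vk_v\le4q\tau X$. If $\chi=1$, choose one reached vertex for each variable. The top pairs between chosen vertices contribute at most $\tau s$, and the other top pairs at most $2q\tau\sum_v\mu_v(k_v-1)\le4q\tau(X-1)$. Applying the induction hypothesis to all copies, we get in both cases
\begin{align*}
P(F)&\le c(F)-\bigl(1-(j-1)\tau s\bigr)X+\tau s\chi+4q\tau(X-\chi)\\
&=c(F)-(1-j\tau s)\chi-\bigl(1-(j-1)\tau s-4q\tau\bigr)(X-\chi).
\end{align*}
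The last product is nonnegative by \eqref{eq:tau}.
\end{proof}

\begin{lem}\label{lem:yes}
If $C$ has exactly one satisfying input and $j\le L$, then $G_j(C)$ has a path $F^*$ between its poles, of cost $1$, that connects pairs of total prize at least $j\tau$. Moreover, for every edge set $F$, the pairs counted in $P(F)$ and not connected by $F^*$ have total prize at most $c(F)$.
\end{lem}
\begin{proof}
The case $j=0$ is again immediate. Let $z$ be the satisfying input. Call $x_{v,a}$ and its two copies \emph{right} if $a=\sigma_{C,z}(v)$, and \emph{wrong} otherwise. The circuit $C[v,a]$ has exactly one satisfying input in the first case and none in the second. Let $F^*$ be the concatenation of the paths that induction gives in the right copies. It has cost $1$, and it collects $\tau$ from top pairs and at least $(j-1)\tau$ inside the copies.

Now fix $F$, and consider the pairs counted in $P(F)$ and not connected by $F^*$. Let $X'$ be the sum of $\mu_v/2$ over the wrong copies that $F$ crosses. Every top pair under consideration contains a reached wrong vertex, so these pairs contribute at most $4q\tau X'$. By Lemma~\ref{lem:no} and \eqref{eq:tau}, the wrong copies contribute at most the cost of $F$ inside them, minus $4q\tau X'$. By induction, the right copies contribute at most the cost of $F$ inside them. The total is at most $c(F)$.
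\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
In $G_L(C)$, give every edge its exact cost, and let the penalty of every pair range from $0$ to its prize. Let $(F,U)$ be an $(\alpha,\beta)$-robust solution. If $C$ is unsatisfiable, then $P(F)\le c(F)$ by Lemma~\ref{lem:no}.

Suppose that $C$ has exactly one satisfying input, and let $U^*$ be the set of pairs not connected by $F^*$. For every solution $(F',U')$, Lemma~\ref{lem:yes} gives
\[
c(F^*)-c(F')+\mathrm{prize}(U^*\setminus U')\le1.
\]
By \eqref{eq:regret}, the solution $(F^*,U^*)$ has regret at most $1$, so $\MR\le1$. Consider the scenario in which the pairs of $U^*$ have penalty $0$ and all other pairs have their full prize as penalty. Its optimum is at most $1$, so $c(F)+\mathrm{prize}(U\setminus U^*)\le\alpha+\beta$. Therefore
\[
P(F)\ge L\tau-\mathrm{prize}(U\setminus U^*)\ge L\tau-\alpha-\beta+c(F)>c(F).
\]
Comparing $P(F)$ with $c(F)$ thus distinguishes the two cases, and $\mathrm{NP}=\mathrm{RP}$ follows.
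\end{proof}

\section{Conclusion}

Steiner Forest has a constant-factor robust approximation, while its prize-collecting version has none unless $\mathrm{NP}=\mathrm{RP}$. Both problems have $2$-approximations, so the ordinary approximation ratio does not reveal this difference.

Two questions remain open. The first is whether Steiner Forest has a robust approximation with small constants. The largest loss in our analysis comes from the choice of marks in Lemma~\ref{lem:harvest}. The second is whether Theorem~\ref{thm:main} extends to all the constrained forest problems of \cite{GW}, or to survivable network design. For constrained forest problems, the edges that a single new cycle makes unnecessary can lie in many different trees, so a more general notion of segment would be needed.

\appendix
\section{Proof of Lemma~\ref{lem:scale}}\label{app}

Two edges of a multigraph are \emph{in series} if they lie on exactly the same cycles. We use the following standard fact twice.

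\begin{lem}\label{lem:sparse}
Let $R$ be a set of $m$ edges of a multigraph $H$, each on a cycle and no two in series. Build a spanning forest of $H$ greedily, scanning the edges of $R$ last. Then at least $m/3$ edges of $R$ are rejected. In particular, the cycle space of $H$ has dimension at least $m/3$.
\end{lem}
\begin{proof}
Contract all edges outside $R$. The non-loop edges at a vertex of the resulting graph form a cut of $H$. Every cycle meets a cut in an even number of edges, so this cut cannot have size $1$ or $2$. Hence at most $2m/3$ vertices are incident with a non-loop edge. The accepted edges of $R$ form a forest on these vertices.
\end{proof}

\begin{defn}[Frame]
A \emph{frame} consists of a set $A\subseteq E\setminus S$, a basis $(Z_i)$ of the cycle space of $S\cup A$, and nonempty \emph{groups} $g_i\subseteq Z_i\cap S$. Each group must lie within one class, and $g_i\cap Z_j=\varnothing$ for $j\ne i$. The \emph{type} of an edge $e$ is $\{i:e\in Z_i\}$, and $A_I$ denotes the set of edges of $A$ of type $I$. With $\theta=\Gamma/3$, the \emph{profit} of the frame is $\sum_ic(g_i)-\theta c(A)$.
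\end{defn}

Each $Z_i$ is a single cycle. Indeed, a cycle contained in $Z_i$ misses every $g_j$ with $j\ne i$, so its expansion in the basis is $Z_i$ alone. Since $S$ is a forest, $Z_i$ contains an edge of $A$. The groups are disjoint subsets of $S$, so there are fewer than $n$ of them.

Edges of $A_\varnothing$ can be deleted from a frame with no other change. If $A_I\ne\varnothing$ and $i\in I$, we can also \emph{pivot on $(I,i)$}. This replaces $Z_j$ by $Z_j\triangle Z_i$ for each $j\in I\setminus\{i\}$, discards $Z_i$ and $g_i$, and deletes $A_I$ from $A$.

The result of a pivot is a frame. Each new $Z_j$ avoids $A_I$, contains $g_j$, and misses the other remaining groups. So the new $Z_j$ are independent. They span the new cycle space, because deleting $A_I$ destroys the cycle $Z_i$ and thus lowers the dimension. Finally, two edges of equal type before a pivot still have equal type after it.

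\begin{proof}[Proof of Lemma~\ref{lem:scale}]
\emph{Step 1: a frame of profit at least $\delta/3$.}
For each pair, the symmetric difference of its $S$-path and a path joining it in $T$ belongs to the cycle space of $S\cup T$. An edge of $S\setminus T$ lies in this set exactly when it lies on the $S$-path of the pair. Consequently, every edge of $S\setminus T$ is on a cycle of $S\cup T$, and two such edges that are in series belong to the same class.

Partition $S\setminus T$ into groups by the relation of being in series in $S\cup T$, and choose one representative edge in each group. Build a spanning forest of $S\cup T$ greedily. Scan first the edges of $S$ that are not representatives, then $T\setminus S$, and then the representatives in nondecreasing order of the weight of their group. Let $A$ be the accepted part of $T\setminus S$. Then $S\cup A$ consists of the forest and the rejected representatives. A cycle contains each group entirely or not at all, so the fundamental cycles of the rejected representatives, together with their groups, form a frame.

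By Lemma~\ref{lem:sparse}, for every $m$, at least $m/3$ of the last $m$ representatives are rejected. So for every $y>0$, the frame has at least a third of the groups of weight at least $y$. Integrating over $y$, its groups weigh at least $c(S\setminus T)/3$. Since $c(A)\le c(T\setminus S)$, its profit is at least $\delta/3$.

\smallskip
\emph{Step 2: few types are expensive.}
Take a frame of maximum profit with $A_\varnothing=\varnothing$. No pivot increases the profit, so
\begin{equation}\label{eq:pivot}
\theta c(A_I)\le c(g_i)\qquad\text{whenever }i\in I.
\end{equation}
For $y>0$, let $\Lambda_y=\{i:c(g_i)\ge y\}$ and $N(y)=|\Lambda_y|$. We claim that
\begin{equation}\label{eq:types}
\bigl|\{I:\theta c(A_I)\ge y\}\bigr|\le3N(y).
\end{equation}
By \eqref{eq:pivot}, each such $I$ is a nonempty subset of $\Lambda_y$. Choose one edge of each such type. In the graph $\bigcup_{i\in\Lambda_y}Z_i$, each chosen edge is on a cycle, and no two are in series because their types differ. This graph misses every $g_j$ with $j\notin\Lambda_y$, so its cycle space has dimension $N(y)$. Lemma~\ref{lem:sparse} now gives \eqref{eq:types}.

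\smallskip
\emph{Step 3: choosing the scale.}
Let $x>0$ maximize $N(x)\sqrt x$, and set $N=N(x)$. The maximum is attained at the weight of a group. Some group weighs at least $\delta/(3n)$, and $N<n$, so $x\ge\delta/(3n^3)$. Moreover, $N(y)\le N\sqrt{x/y}$ for all $y>0$.

Call the set $A_I$ \emph{expensive} if $\theta c(A_I)\ge36x$. By \eqref{eq:types}, there are at most $3N(36x)\le N/2$ expensive sets. The other sets have total weight at most
\[
\frac1\theta\int_0^{36x}3N(y)\,dy\le\frac{3N\sqrt x}{\theta}\int_0^{36x}\frac{dy}{\sqrt y}=\frac{36Nx}{\theta}.
\]
We now remove the expensive sets one at a time. The edges of such a set always share one current type, so at most one pivot is needed to delete it. In this way we lose at most $N/2$ groups. Next, we discard each remaining group $g_i$ of weight less than $x$ by pivoting on $(I,i)$, where $I$ is the current type of an edge of $Z_i\cap A$. We obtain a frame with $N'\ge N/2$ groups, each of weight at least $x$, and with $c(A)\le36Nx/\theta$.

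\smallskip
\emph{Step 4: from groups to segments.}
In this last frame, let $H=\bigcup_iZ_i$. This graph has minimum degree at least $2$, and $|E(H)|-|V(H)|\le N'$. Call a vertex of degree at least $3$ in $H$ a \emph{branch vertex}. The degrees of the branch vertices add up to at most $3\sum_v(\deg v-2)\le6N'$.

Let $P_i$ be the minimal path of $S$ that contains $g_i$. Its ends lie on $Z_i$, so its symmetric difference with an arc of $Z_i$ belongs to the cycle space. Hence $P_i\subseteq H$. Split $P_i$ at its interior branch vertices. All edges of one piece have the same type. Let $k_i$ be the number of pieces that meet $g_i$. These pieces have type $\{i\}$, so they are edge-disjoint even for different $i$. For each $i$, all of them but the first begin at a branch vertex, and all but the last end at one. Therefore $2\sum_i(k_i-1)\le6N'$, and at least $N'/2$ indices $i$ have $k_i\le6$.

For each of these indices, take the piece that contains the most weight of $g_i$, and trim it so that it begins and ends with an edge of $g_i$. This gives a segment $J_i$ of value at least $x/6$, all of whose edges have type $\{i\}$. The path $Z_i\setminus E(J_i)$ joins the ends of $J_i$ and uses no edge of any $J_j$. So these segments form a family $\Jj$ for which $(\Jj,A)$ is a swap, and $|\Jj|\ge N/4>0$. Finally, $t=\min_{J\in\Jj}\val(J)\ge x/6\ge\delta/(18n^3)$, and
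\[
c(A)\le\frac{108Nx}{\Gamma}\le\frac{108\cdot4|\Jj|\cdot6t}{\Gamma}=\frac{2592}{\Gamma}\,t\,|\Jj|.\qedhere
\]
\end{proof}

\end{document}
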